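\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mV}{\overline{V}}
\newcommand{\im}{\mathrm{i}}

\title{Logarithmically Many Prices are Enough:\\ Near-Optimal Planning for Restless Bandits with Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how finely a planner for restless multi-armed bandits (RMABs) has to resolve time. Whittle's relaxation puts a single price on the resource, whatever the effective horizon $H=1/(1-\gamma)$. Ghosh, Nagaraj, Jain and Tambe showed that the resulting index policy can lose a factor of order $H$ on indexable instances. Their remedy, mean-field planning, uses one price per time step, so its linear program (LP) has size exponential in the number of bits of $\gamma$.

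We prove that $\Theta(\log H)$ prices are necessary and sufficient. Our method gives each arm a private randomized clock with $O(\log H)$ states and puts one price on each clock state. For any fixed accuracy, budget fraction and number of states per arm, this LP is nearly tight and yields a near-optimal policy once the budget is of order $\log H$. The arms may all differ, and we assume nothing about indexability, irreducibility, aperiodicity or mixing. We obtain an approximation scheme that runs in time polynomial in $\log H$, for both discounted and finite-horizon rewards. If the arms have self-loops, the time is also polynomial in the number of states. For general arms it is exponential in that number, and we show that it cannot be polynomial unless $\mathsf{P}=\mathsf{NP}$.
\end{abstract}

\section{Introduction}

A restless multi-armed bandit (RMAB) consists of $N$ Markov decision processes (MDPs), called arms, that share a budget at every time step~\cite{whittle}. The model is used to schedule interventions in healthcare, maintenance and communication. Exact planning is PSPACE-hard~\cite{pt}. Most algorithms therefore relax the budget constraint, put a price on the resource, and let the arms respond to it independently. A basic difference between these algorithms is the number of prices they use.

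Whittle's relaxation uses one price. It is cheap for every discount factor $\gamma$, but its guarantees rely on the population settling near a stationary state~\cite{ww}. Ghosh et al.~\cite{gnjt} showed that, when patients can drop out of a program, the Whittle index policy can lose a factor of order $H=1/(1-\gamma)$. Their mean-field planning (MFP) algorithm has one budget constraint, and hence one price, for each time step. It needs no structural assumptions, but its LP has $\Omega(H)$ periods. Now $H$ can be exponential in the length of the input, and it is large whenever decisions are frequent relative to the planning period. Thus a planner has had to choose between a method whose cost does not grow with the horizon and a method that works on every instance. We show that, up to a factor $\log H$, one can have both.

Our first contribution is a set of examples that mark out what is possible. A Lagrangian relaxation needs $\Omega(\log H)$ prices, even for identical three-state arms. No Lagrangian relaxation is tight in general unless the budget is $\Omega(\log H)$. Near-optimal planning is also NP-hard when the arms can run through long deterministic cycles, even if they are indexable and the budget is large.

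Our second contribution is the \emph{clocked mean-field method}. We attach to each arm a small Markov chain that keeps approximate time, and impose one budget constraint for each state of this chain. Whittle's relaxation and the mean-field LP are the two extreme cases, with a constant clock and an exact clock.

Our third and main contribution is the analysis (Theorem~\ref{thm:main}). Let the arms have $n$ states and let $B$ be the budget. For \emph{every} such RMAB, a clock with
\[
2^{O(n)}\Big(\frac{N}{\epsilon B}\Big)^{O(1)}\log H
\]
states gives an upper bound and a feasible policy that differ by at most $\epsilon NH$, provided $B\ge 64\epsilon^{-2}\ln(8H/\epsilon)$. The factor $2^{O(n)}$ becomes polynomial in $n$ for arms with self-loops.

The result concerns the structure and complexity of the problem. The polynomials in our bounds have large degree, and we make no claim that the method is faster than MFP at the horizons used in current deployments.

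\section{Related Work}

\paragraph{Relaxations of Restless Bandits:}
Relaxations with one price per resource are studied in~\cite{whittle,hawkins,am}. Bertsimas and Ni\~no-Mora~\cite{bnm} tighten them by tracking several arms jointly. Time-dependent prices are used for finite horizons in~\cite{zayas,bs,ggy} and for discounted rewards in~\cite{bm,zf,gnjt}. Later work improves the dependence of the gap on $N$~\cite{yww}. These time-dependent methods have a layer of variables for every period. For the average reward, a stationary LP or a short look-ahead suffices under unichain or ergodicity conditions~\cite{hxcw,ga,gn,zhw}; see also~\cite{hzxcw}. Such conditions let the system forget its past, which fails in the dropout examples of~\cite{gnjt}.

\paragraph{Approximate Time and Small Memory:}
Fleischer and Skutella~\cite{fs} condense time-expanded networks for flows over time. Carr~\cite{carr} replaces a fixed horizon by a sum of exponential phases. Our clock is a variant of Morris's approximate counter~\cite{morris}. The fact that a small memory cannot estimate a long random sum is known as the coin problem, and Braverman, Garg and Zamir~\cite{bgz} found its critical exponent $1/3$. Lemma~\ref{lem:overhang} is a bound of this kind, and its proof adapts the mass-movement argument of Paterson et al.~\cite[Section~5.2]{overhang}. Lemma~\ref{lem:delay} is a quantitative relative of the asymptotic periodicity of value iteration~\cite{sf,ag}. Our hardness proof uses the Chinese remainder encoding of Stockmeyer and Meyer~\cite{sm}.

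\medskip
The closest work is~\cite{gnjt}, whose model we use with time-homogeneous data. For $K$ clusters of identical arms, it bounds the gap of MFP by $O(H^2\sqrt{KnN})$. At fixed accuracy, budget fraction and $n$, we differ in three ways.
(i) The LP has $O(\log H)$ prices instead of $\Omega(H)$, which is optimal.
(ii) The running time is polynomial in the length of the input. To our knowledge this is the first such guarantee without structural assumptions on the arms.
(iii) Order $\log H$ arms suffice instead of order $KH^2$. This last point comes from a standard safety margin~\cite{rt,zayas}. The new step is to show that the compressed LP controls the expected cost at every individual time step.

\section{Notation and Preliminaries}\label{sec:prelim}

Time runs over $t=0,1,\dots$. Arm $i\in[N]$ has state space $S$ with $n=|S|\ge2$, a finite action space $A$, an initial state $s_i^0$, transition probabilities $P_i(s'|s,a)$, rewards $R_i(s,a)\in[0,1]$ and costs $C_i(s,a)\in[0,1]$. Every state has an action of cost zero. Given the actions, the arms move independently. A policy is \emph{feasible} if the total cost at each step is almost surely at most $B$, where $0<B\le N$.

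We fix $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$. Let $V^*\le NH$ be the largest expected discounted reward of a feasible policy. The input lists the arms, and all numbers are rationals written in binary. Throughout, $O(\cdot)$ hides absolute constants unless we say that some parameters are fixed, and $c>0$ is an absolute constant that may change from line to line.

\subsection{Relaxations and Prices}

The \emph{mean-field value} $\mV$ is the supremum of the total reward of independent single-arm policies whose \emph{expected} total cost is at most $B$ at every step. Independent Markov policies can reproduce the state--action marginals of any feasible policy, so $V^*\le\mV$~\cite[Lemma~6]{gnjt}.

A \emph{price path} is a summable sequence $\lambda=(\lambda_t)\ge0$. It gives the Lagrangian bound
\[
\mathcal L(\lambda)=B\sum_t\lambda_t+\sum_i\sup_\pi\E^\pi\sum_t\big(\gamma^tR_i(s_t,a_t)-\lambda_tC_i(s_t,a_t)\big)\ \ge\ \mV .
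\]
An \emph{$m$-price relaxation} is a linear space $\Lambda$ of sequences, of dimension at most $m$, chosen without looking at the arms. Its value is the infimum of $\mathcal L$ over the price paths in $\Lambda$. Whittle's relaxation is the span of $(\gamma^t)_t$.

\subsection{RMABs with Loops}

An arm has \emph{$(L,\ell)$-loops} if, from every state and under every policy, with probability at least $1/2$ there are times $0\le t<t'\le\ell$ such that $s_t=s_{t'}$ and $t'-t$ divides $L$.

This is a parametrization and excludes no arm. By the pigeonhole principle, every arm has $(L,n)$-loops with $L=\mathrm{lcm}(1,\dots,n)=2^{O(n)}$. Often $L$ is much smaller. Call an arm \emph{$\rho$-lazy} if $P_i(s|s,a)\ge\rho$ for all $s,a$, as in a fine discretization of a continuous-time model. Such an arm has $(1,\lceil1/\rho\rceil)$-loops. The greedy and reliable arms in Examples~1 and~2 of~\cite{gnjt} have $(1,3)$-loops, and all two-state arms have $(2,2)$-loops.

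\section{Failure Examples for Long Horizons}\label{sec:fail}

In the following examples there are two actions, \emph{call} (cost $1$) and \emph{no call} (cost $0$), and $B=N/2$. The state \emph{dropout} is absorbing and gives no reward. The proofs are in Appendix~\ref{app:fail}.

\begin{example}\label{ex:prices}
All arms start in the state \emph{waiting}, which gives no reward. At each step a waiting arm leaves this state with probability $p$. If it was called at that step, it moves to the absorbing state \emph{engaged}, which gives reward $1$. Otherwise it drops out.
\end{example}

Here the resource is scarce for about $1/p$ steps and worthless afterwards. A relaxation must be able to express this at every time scale.

\begin{theorem}\label{thm:prices}
If $m<\lfloor\log_{16}H\rfloor$, then every $m$-price relaxation has value at least $\mV+NH/50$ on Example~\ref{ex:prices} for some $p$.
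\end{theorem}

\begin{example}\label{ex:budget}
A live arm is \emph{calm} or \emph{needy} and gives reward $1$. A needy arm that is not called drops out. In all other cases, the next state of a live arm is calm or needy with equal probability. All arms start calm.
\end{example}

\begin{theorem}\label{thm:budget}
In Example~\ref{ex:budget}, if $2B\le\log_2H-3$, then $\mV\ge V^*+NH/4$.
\end{theorem}

So a logarithmic budget is needed before any Lagrangian bound can certify near-optimality on all instances. The example also shows that a single overloaded step can do permanent damage. The next example hides such a step at a time that is hard to find.

\begin{example}\label{ex:hard}
Take a system of constraints, each involving two variables with values in $\{0,\dots,q-1\}$. Give the variables distinct primes $p_v\ge q$, and let $\Pi=\prod_vp_v$ and $H=100(\Pi+2)$. Time $t$ encodes the assignment $v\mapsto\min(t\bmod p_v,\,q-1)$.

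Each constraint gets the same even number of arms. An arm for a constraint on $v,v'$ passes through two initial states at times $0$ and $1$. It then moves around a cycle that records $t\bmod p_vp_{v'}$. All these states give reward $1$. A cycle state is needy if the values it encodes satisfy the constraint, and a needy arm that is not called drops out. To enter their cycles, half of the arms must be called at time $0$ and the other half at time $1$. An arm that misses this call moves to an absorbing state with reward $1/2$.
\end{example}

\begin{theorem}\label{thm:hard}
It is NP-hard to approximate $V^*$ within $NH/10$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no policy that spends polynomial time per step always earns $V^*-NH/20$ in expectation. Both statements hold for indexable arms and for $B\ge(\log H)^d$, with any fixed $d$.
\end{theorem}

\section{The Clocked Mean-Field Method}\label{sec:method}

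A natural way to compress the mean-field LP is to cut time into blocks of geometrically growing length and to impose one budget constraint per block. This does not shrink the LP, because describing what an arm can do in exactly $h$ steps still takes $h$ layers of variables. We give the blocks random, geometrically distributed lengths instead. Such a block is memoryless, and one layer describes it exactly.

\subsection{The Clocked LP}\label{sec:lp}

A \emph{clock} is a finite Markov chain $(\kappa_t)$ with initial law $\mu$ and transition matrix $\Gamma$. Let $w(\kappa)=\sum_t\gamma^t\Prob[\kappa_t=\kappa]$. The \emph{clocked LP} has variables $y_i(\kappa,s,a)\ge0$ and is
\begin{align}
V_\Gamma=\max\ &\sum_{i,\kappa,s,a}R_i(s,a)\,y_i(\kappa,s,a)\label{eq:obj}\\
\text{s.t. }&\sum_ay_i(\kappa',s',a)=\mu(\kappa')\mathbf 1\{s'=s^0_i\}+\gamma\sum_{\kappa,s,a}y_i(\kappa,s,a)\Gamma(\kappa,\kappa')P_i(s'|s,a),&&\forall i,\kappa',s',\label{eq:flow}\\
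&\sum_{i,s,a}C_i(s,a)\,y_i(\kappa,s,a)\le B\,w(\kappa),&&\forall\kappa.\label{eq:budget}
\end{align}
Given a feasible $y$, the \emph{virtual policy} of arm $i$ runs a private copy of the clock. In clock state $\kappa$ and arm state $s$, it plays $a$ with probability proportional to $y_i(\kappa,s,a)$, or a zero-cost action if all these numbers vanish. By~\eqref{eq:flow}, $y_i$ is the discounted occupation measure of this policy~\cite[Section~6.9]{puterman}. In particular, the virtual policies together earn exactly the objective~\eqref{eq:obj}.

\subsection{The Clock}\label{sec:clock}

Suppose that all arms have $(L,\ell)$-loops, and let $0<\epsilon<1$. Table~\ref{tab:par} defines the parameters.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$\delta=1/\lceil C_0N/(\epsilon B)\rceil$&Accuracy per arm; $C_0$ is a large absolute constant\\
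$W=n^8/\delta^2$&Range of the random delay\\
$M=W^{16}$, $J=M^2$&An \emph{epoch} consists of $J$ consecutive phases\\
$h_k=4n\cdot2^{\lfloor k/J\rfloor}$&Mean length of phase $k\ge0$\\
$t_k=\sum_{0\le j<k}h_j$&Mean time from the start of phase $0$ to that of phase $k$\\
$T_1=(8\ell WL/\delta^2)^2$&Length of the steering period\\
$U=(T_1+t_{2J})/\delta$&Range of the countdown\\\hline
\end{tabular}
\caption{Parameters of the clock. Lengths are measured in rounds of $L$ steps.}\label{tab:par}
\end{table}

Assume first that $H\ge UL$. Divide time into \emph{rounds} of $L$ steps. A clock state is a triple $(u,k,p)$.
\begin{itemize}
\item The entry $u$ is drawn once, uniformly from $\{T_1,\dots,T_1+U-1\}$.
\item The entry $p=t\bmod L$ is the position in the current round.
\item The \emph{phase} $k$ starts at $-u$. At the end of a round it increases by one with probability $1$ if $k<0$, and with probability $1/h_k$ if $0\le k<J\lceil\log_2H\rceil$. The last phase is absorbing.
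\end{itemize}
Thus the clock counts down for $u$ rounds and then keeps approximate time, with the mean phase length doubling in each epoch. It has at most $LU(2U+J\lceil\log_2H\rceil+1)$ states.

If $H<UL$, we use the \emph{exact counter} $\kappa_t=\min(t,\lfloor H/\delta\rfloor+1)$, which has at most $UL/\delta+2$ states.

\subsection{RMAB Policy from the Clocked LP}\label{sec:policy}

Solve the clocked LP once. For the exact counter, the \emph{plan} of an arm is its virtual policy. Otherwise the plan draws $u$, draws an independent uniform delay $D\in\{0,\dots,W-1\}$, and proceeds as follows.
\begin{enumerate}
\item Follow the virtual policy for the first $u-T_1$ rounds.
\item Let $x^-$ and $x^+$ be the laws of the state under the virtual policy, given $u$, at the start of rounds $u-T_1$ and $u$. Spend $T_1+D$ rounds steering $x^-$ to a law within total variation distance $\delta$ of $x^+$. Lemma~\ref{lem:delay} below shows that this is possible.
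\item Set the clock to $(u,0,0)$ and follow the virtual policy from then on.
\end{enumerate}

The \emph{clocked policy} enrolls each arm independently with probability $1-\epsilon/2$. Enrolled arms follow their plans independently, and the other arms get zero-cost actions. The policy stops at time $T_0=\lceil H\ln(8/\epsilon)\rceil$, or earlier at the first step whose proposed actions would exceed the budget. From that step on, all arms get zero-cost actions. This policy is always feasible.

\section{Analysis: Near-Optimality of the Clocked Method}\label{sec:analysis}

\subsection{Intuition Behind the Proof}

Constraint~\eqref{eq:budget} bounds the cost for each reading of the clock. We need to bound it at each real time. The two agree if, given the clock, the state of an arm says almost nothing about the real time.

Given the phase, the real time is a sum of many independent phase lengths. The arm sees these lengths one after another and has only $n$ states in which to remember them. We show that it can learn nothing useful about their sum at a coarse scale. It can, however, learn the sum modulo a small number, and different arms could use this to crowd into the same steps. The random delay $D$ erases this information. A restless arm cannot simply wait, so we must also show that a delay can be carried out.

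The argument says nothing while an arm is being steered, or while its clock has made only a few random moves. The random countdown ensures that, at any given time, this is the case with probability at most $\delta$.

\subsection{Preliminaries}

We use three lemmas about a single arm. They are proved in Appendices~\ref{app:delay}--\ref{app:local}. The first says that any plan that is long enough can be delayed by a multiple of $L$.

\begin{lemma}\label{lem:delay}
Let an arm have $(L,\ell)$-loops, let $\Delta\ge0$ be a multiple of $L$, and let $T\ge(8\ell(\Delta+1)/\delta^2)^2$. Suppose that some policy takes the law $x^-$ to the law $x^+$ in $T$ steps. Then some Markov policy takes $x^-$, in $T+\Delta$ steps, to a law within total variation distance $\delta$ of $x^+$. It can be found by an LP with $T+\Delta$ periods.
\end{lemma}

A \emph{reader} of independent random variables $(X_j)$ is a sequence $(\sigma_j)$ in $S$, started independently of them, in which $\sigma_j$ is a function of $\sigma_{j-1}$, $X_j$ and fresh randomness. The function may depend on $j$.

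\begin{lemma}\label{lem:overhang}
Consider a reader of $X_1,\dots,X_d$ with a fixed initial state. If $\E g_j(X_j)=0$ and $|g_j|\le b$ for all $j$, then
$\big\|\E[\sum_jg_j(X_j)\mid\sigma_d]\big\|_2\le4nb\,d^{1/3}$.
\end{lemma}

The next lemma strengthens this to independence at the scale of a local limit theorem. Individual values of the sum $Y$ below have probability of order $1/(h_kM)$ near its mean, and the error is smaller by a factor $\delta^2$.

\begin{lemma}\label{lem:local}
Let $k\ge J$. Let $X_0,\dots,X_k$ be independent, with $\Prob[X_j=x]=(1-q_j)q_j^x$ for $x=0,1,\dots$ and $1/h_j\le1-q_j\le2/h_j$. Let $Y=\sum_jX_j$. For any reader, put
\[
\eta(x,s)=\Prob[Y=x,\sigma_k=s]-\Prob[Y=x]\,\Prob[\sigma_k=s].
\]
Then, for every integer $x$ and every $\beta\in(0,1]$,
\[
\sum_{s}\Big|\frac1W\sum_{j=0}^{W-1}\beta^j\eta(x-j,s)\Big|=O\Big(\frac{\delta^2}{h_kM}\Big).
\]
\end{lemma}

\subsection{Analysis}

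\begin{theorem}\label{thm:main}
Let all arms have $(L,\ell)$-loops, and let $0<\epsilon<1$. The clock of Section~\ref{sec:clock} has
\[
m=\Big(\frac{nL\ell N}{\epsilon B}\Big)^{O(1)}\log H
\]
states. The value $V_\Gamma$ and the clocked policy can be computed in time polynomial in $m$ and the input length. Moreover:
\begin{enumerate}
\item tightness: $V^*\le\mV\le V_\Gamma\le\mV+\epsilon NH$;
\item expected reward: if $B\ge64\epsilon^{-2}\ln(8H/\epsilon)$, the clocked policy earns at least $V_\Gamma-\epsilon NH$ in expectation;
\item high probability: the clocked policy earns at least $V_\Gamma-\epsilon NH$ with probability at least $1-(9H/\epsilon)e^{-\epsilon^2B/32}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use three further lemmas, proved in Appendix~\ref{app:main}. The first shows that the clocked LP is a relaxation.

\begin{lemma}\label{lem:relax}
For any clock, the relaxation spanned by the sequences $(\gamma^t\Prob[\kappa_t=\kappa])_t$, one for each clock state $\kappa$, has a value between $\mV$ and $V_\Gamma$.
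\end{lemma}

The next lemma is the main step. It passes from $m$ averaged constraints to a constraint at every time.

\begin{lemma}\label{lem:load}
For every feasible $y$ and every $t\le H/\delta$, the expected total cost of the $N$ plans at time $t$ is at most $B+O(\delta N)$.
\end{lemma}

The last one shows that the delay costs little reward.

\begin{lemma}\label{lem:reward}
The expected discounted reward of each plan is at least that of its virtual policy minus $2\delta H$.
\end{lemma}

Consider the \emph{unchecked} process, which is the clocked policy without the rule that stops it at an overloaded step. Its arms are independent. We have $T_0\le8H/\epsilon\le H/\delta$. By Lemma~\ref{lem:load}, if $C_0$ is large, the expected cost of this process at every step is at most
\[
(1-\epsilon/2)(B+\epsilon B/4)\le(1-\epsilon/4)B .
\]
By Lemma~\ref{lem:reward} and $\gamma^{T_0}\le\epsilon/8$, its expected reward is at least
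\[
V_\Gamma-(2\delta+\epsilon/2+\epsilon/8)NH\ge V_\Gamma-\tfrac34\epsilon NH .
\]
The process is admissible in the definition of $\mV$. Together with Lemma~\ref{lem:relax}, this proves~(1).

By Bernstein's inequality, a given step of the unchecked process is overloaded with probability at most $e^{-\epsilon^2B/32}$. So the clocked policy coincides with the unchecked process except with probability at most $(8H/\epsilon)e^{-\epsilon^2B/32}$. Under the hypothesis of~(2) this is at most $\epsilon/8$, and (2) follows because rewards lie in $[0,NH]$.

The unchecked reward is a sum of $N$ independent variables in $[0,H]$. By Hoeffding's inequality, it falls $\epsilon NH/4$ below its mean with probability at most $e^{-\epsilon^2N/8}\le e^{-\epsilon^2B/32}$. This proves~(3).

The bound on $m$ follows from Table~\ref{tab:par}. The algorithm solves the clocked LP, which has $Nmn|A|$ variables, and at most $NUW$ steering LPs, each with at most $(T_1+W)L$ periods. All their coefficients have polynomial bit length.
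\end{proof}

Substituting the values of $L$ and $\ell$ from Section~\ref{sec:prelim}, and using Lemma~\ref{lem:relax} and Theorem~\ref{thm:prices}, gives the following.

\begin{corollary}\label{cor}
\begin{enumerate}
\item Theorem~\ref{thm:main} holds for every RMAB with $m=2^{O(n)}(N/(\epsilon B))^{O(1)}\log H$.
\item For $\rho$-lazy arms it holds with $m=(nN/(\rho\epsilon B))^{O(1)}\log H$.
\item Fix $n\ge3$, $\epsilon<1/50$ and $B/N=1/2$. The least $m$ for which some $m$-price relaxation is within $\epsilon NH$ of $\mV$ on every instance is $\Theta(\log H)$ as $H\to\infty$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:hard}, no algorithm can match the first part with a polynomial dependence on $n$ unless $\mathsf P=\mathsf{NP}$.

The same clock handles a finite horizon. Only the objective changes; see Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
Consider the undiscounted reward over $T\ge2$ steps, and put $H=T$. Suppose that $B\ge64\epsilon^{-2}\ln(8T/\epsilon)$. After reweighting its objective, the clocked LP has a value within $\epsilon NT$ of the optimal expected reward, and the clocked policy loses at most $\epsilon NT$ in expectation. The bounds on $m$ and on the running time are those of Theorem~\ref{thm:main}.
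\end{theorem}

\section{Conclusions}

One price is too few for restless bandits, but one price per period is exponentially too many. For arms with a bounded number of states, logarithmically many prices and a logarithmic budget give a certified near-optimal policy, whatever the transition structure, and neither logarithm can be removed. The computational obstacle that remains comes from long deterministic cycles, and indexability does not remove it. We leave open the best dependence on $n$ and $\epsilon$, and whether a clock adapted to the instance can have a size independent of $H$.

\appendix

\section{Appendix for Section~\ref{sec:fail}}\label{app:fail}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
Under any policy, an arm is waiting at time $t$ with probability $x_t=(1-p)^t$. Calling a waiting arm at time $t$ is worth $g_t=p\gamma^{t+1}H$. Hence
\[
\mV=N\sum_t\min(x_t,\tfrac12)g_t,\qquad
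\mathcal L(\lambda)=N\sum_t\big(\tfrac12\lambda_t+x_t(g_t-\lambda_t)^+\big).
\]
Put $\lambda_t^*=g_t\mathbf 1\{x_t>1/2\}$. Comparing the sums term by term gives
\begin{equation}\label{eq:excess}
\mathcal L(\lambda)-\mV\ge N\sum_t|x_t-\tfrac12|\,|\lambda_t-\lambda_t^*| .
\end{equation}

Let $d=\lfloor\log_{16}H\rfloor$. Suppose that, for each $i\in[d]$, the space $\Lambda$ contains a price path $\lambda^{(i)}$ with $\mathcal L(\lambda^{(i)})\le\mV+NH/50$ on the instance with $p=16^{-i}$. For $j\in[d]$, let $I_j=[16^j/8,16^j/4)$ and $a_{ij}=H^{-1}\sum_{t\in I_j}\lambda_t^{(i)}$. Define $a_{ij}^*$ in the same way from the path $\lambda^*$ of instance $i$.

In instance $i$ we have $x_t\ge3/4$ on $I_j$ for $j\le i$, and $x_t\le e^{-2}<1/4$ on $I_j$ for $j>i$. So~\eqref{eq:excess} gives $\sum_j|a_{ij}-a_{ij}^*|\le4/50$. Since $\gamma^{t+1}\ge3/4$ on $I_i$, we have $a_{ii}^*\ge3/32$. Also $\sum_{j\ne i}a_{ij}^*\le\sum_{j<i}16^{j-i}/8\le1/120$. As $3/32-1/120>4/50$, the matrix $(a_{ij})$ is strictly diagonally dominant. The paths $\lambda^{(i)}$ are therefore linearly independent, and $m\ge d$.
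\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Calling every needy arm has expected cost at most $N/2$ per step, so $\mV=NH$. Under any feasible policy, let $\tau\ge1$ be the first time at which all live arms are needy. Each step has this property with conditional probability at least $2^{-N}$, so $\E\tau\le2^N$. After time $\tau$, at most $N/2$ arms are live. Since $H\ge2^{N+3}$, we get $V^*\le N(2^N+1)+NH/2\le3NH/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For some constant $q$, it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which every assignment satisfies at most half of the constraints~\cite{almss,raz}. With the smallest admissible primes, Example~\ref{ex:hard} has polynomial size, and so does $\log H$. Polynomially many arms per constraint ensure $B\ge(\log H)^d$.

The arms are indexable. If the charge for a call is negative, calling is optimal everywhere. For a nonnegative charge, consider a state in which the action affects the transition. Not calling leads to an absorbing state whose value does not depend on the charge, while the value of calling decreases with the charge. In all other states the index is $0$.

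Let $gN$ be the expected number of arms that enter their cycles under a given policy. The steps $t\le\Pi+1$ contribute at most $NH/100$ to the reward.

If no assignment satisfies more than half of the constraints, at most $B$ arms are needy at any time. Then $V^*=NH$, and the policy earns at most $(g+(1-g)/2+0.01)NH$.

If the system is satisfiable, the Chinese remainder theorem gives a time in $[2,\Pi+1]$ at which every arm on a cycle is needy. At most $B$ of these arms survive, so the policy earns at most
\[
\big(\min(g,\tfrac12)+(1-g)/2+0.01\big)NH\le0.76\,NH .
\]
Admitting half of the arms and always calling them shows that $V^*\ge0.75NH$.

An estimate of $V^*$ within $NH/10$ separates the two cases. A policy that loses at most $NH/20$ has $g\ge0.88$ in the first case and $g\le0.62$ in the second. We can estimate $g$ by simulating its first two steps a constant number of times.
\end{proof}

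\section{Appendix for Section~\ref{sec:analysis}}

\subsection{Delaying an Arm}\label{app:delay}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
We may assume $\Delta>0$. Fix $f:S\to[0,1]$. Let $v_0=f$ and $v_{j+1}(s)=\max_a\sum_{s'}P(s'|s,a)v_j(s')$. We first show that
\begin{equation}\label{eq:vi}
v_T(s)\le v_{T+\Delta}(s)+\delta\qquad\text{for all }s.
\end{equation}

Start at $s$ and run a Markov policy that maximizes $\E f(s_T)$. For $0\le j\le\Delta$ and $0\le t\le T$, put $V^j_t=v_{T+j-t}(s_t)$. Each $V^j$ is a supermartingale in $[0,1]$, and $V^0$ is a martingale. Since $1-V^j$ is a nonnegative submartingale,
\[
\E(V^j_{t+1}-V^j_t)^2\le\E(1-V^j_{t+1})^2-\E(1-V^j_t)^2 .
\]
Summing and applying Cauchy--Schwarz gives $\sum_{t<T}\E|V^j_{t+1}-V^j_t|\le\sqrt T$.

Let $g=\ell/\delta$. The interval $[0,T]$ contains at least $T/(2g)$ non-overlapping windows of length $g$. So some window $[b,b+g]$ satisfies
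\[
\E\Omega\le\frac{2g(\Delta+1)}{\sqrt T}\le\frac\delta4,\qquad\text{where }\ \Omega=\sum_{j=0}^{\Delta}\sum_{t=b}^{b+g-1}|V^j_{t+1}-V^j_t| .
\]
With probability at least $1-2^{-1/\delta}\ge1-\delta/2$, this window contains times $t$ and $t+d$ with $s_t=s_{t+d}$ and $d\mid L$. In that case $V^j_t=V^{j+d}_{t+d}$ for $0\le j\le\Delta-d$. Since $d\mid\Delta$,
\[
|V^0_t-V^\Delta_t|\le\sum_{j=0,d,\dots,\Delta-d}|V^{j}_{t}-V^{j+d}_t|=\sum_{j=0,d,\dots,\Delta-d}|V^{j+d}_{t+d}-V^{j+d}_t|\le\Omega ,
\]
and hence $|V^0_b-V^\Delta_b|\le2\Omega$. Therefore
\[
v_T(s)-v_{T+\Delta}(s)\le\E[V^0_b-V^\Delta_b]\le2\E\Omega+\delta/2\le\delta,
\]
which is~\eqref{eq:vi}.

The laws that randomized Markov policies reach from $x^-$ in $T+\Delta$ steps form a polytope $\mathcal R$, the projection of the usual flow constraints with $T+\Delta$ periods. By~\eqref{eq:vi},
\[
\max_{x\in\mathcal R}x\cdot f=x^-\cdot v_{T+\Delta}\ge x^-\cdot v_T-\delta\ge x^+\cdot f-\delta\qquad\text{for all }f\in[0,1]^S .
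\]
By the minimax theorem, some $x\in\mathcal R$ satisfies $(x^+-x)\cdot f\le\delta$ for all such $f$. This is the required bound in total variation. Minimizing that distance over $\mathcal R$ is an LP.
\end{proof}

\subsection{Estimating a Sum with Few States}\label{app:overhang}

\begin{proof}[Proof of Lemma~\ref{lem:overhang}]
Let $\xi_j=g_j(X_j)$, $m_j=\E[\xi_1+\dots+\xi_j\mid\sigma_j]$ and $F_j(z)=\E|m_j-z|$. Given $\sigma_{j-1}$, the pair $(X_j,\sigma_j)$ is independent of the earlier inputs, so $m_j=\E[m_{j-1}+\xi_j\mid\sigma_j]$.

Let $O_j$ be the open $b$-neighborhood of the set of values of $m_{j-1}$. It is a finite union of intervals of total length at most $a:=2nb$. For $z\notin O_j$, the absolute value is affine on the range of $m_{j-1}+\xi_j-z$ given $\sigma_{j-1}$. Jensen's inequality then gives
\[
F_j(z)\le\E|m_{j-1}+\xi_j-z|=F_{j-1}(z)\qquad(z\notin O_j).
\]

Let $G_0(z)=|z|$. Obtain $G_j$ from $G_{j-1}$ by replacing it with its chord on each component of $O_j$. Each $G_j$ is convex, piecewise linear and $1$-Lipschitz, and equals $|z|$ outside a bounded set. By induction $F_j\le G_j$: outside $O_j$ this follows from the last display, and inside $O_j$ from the convexity of $F_j$. Since $\E m_d=0$,
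\[
\E m_d^2=\int(F_d(z)-|z|)\,dz\le\int(G_d(z)-|z|)\,dz=:\mathcal A .
\]

Put $\psi_j=G_j-G_{j-1}\ge0$. It vanishes outside $O_j$, so $\int\psi_j\le a\int|\psi_j'|\le a^{3/2}\|\psi_j'\|_2$. As $G_j'$ is constant on each component of $O_j$, we have $\int G_j'\psi_j'=0$, and thus $\|\psi_j'\|_2^2=\int\big((G_{j-1}')^2-(G_j')^2\big)$. Summing over $j$,
\[
\sum_j\|\psi_j'\|_2^2=\int\big(1-(G_d')^2\big)\le2\int_0^\infty(1-G_d')+2\int_{-\infty}^0(1+G_d')=4G_d(0).
\]
Also $G_d(z)-|z|\ge(G_d(0)-2|z|)^+$, so $\mathcal A\ge G_d(0)^2/2$. By Cauchy--Schwarz,
\[
\mathcal A^2=\Big(\sum_j\int\psi_j\Big)^2\le4a^3d\,G_d(0)\le4a^3d\sqrt{2\mathcal A}.
\]
Hence $\mathcal A\le4a^2d^{2/3}=16n^2b^2d^{2/3}$.
\end{proof}

\subsection{Local Independence}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let
\[
\Phi(\omega)=\sum_s\Big|\sum_x\eta(x,s)e^{\im\omega x}\Big|=\E\big|\E[e^{\im\omega Y}\mid\sigma_k]-\E e^{\im\omega Y}\big| .
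\]
For $|\omega|\le\pi$ we have $|1-\beta e^{\im\omega}|\ge|1-e^{\im\omega}|/2\ge|\omega|/\pi$. Summing a geometric series and using Fourier inversion, the quantity in the lemma is at most
\begin{equation}\label{eq:inv}
\frac1{2\pi}\int_{-\pi}^{\pi}\min\Big(1,\frac{2\pi}{W|\omega|}\Big)\Phi(\omega)\,d\omega .
\end{equation}
We bound $\Phi$ in two ways.

\paragraph{Low frequencies.}
Cut $\{0,\dots,k\}$ into consecutive blocks of $M$ indices, the last possibly shorter. Each block lies in one epoch, and each epoch has at most $M$ blocks. Let $Y_\nu$ be the centered sum of the $X_j$ in block $\nu$, and let $h$ be the common value of $h_j$ there. Let $\mathcal E_\nu$ be the pair of states of the reader before and after the block.

Put $b=h\lceil\ln M\rceil$ and write $X_j=\min(X_j,b)+(X_j-b)^+$. Apply Lemma~\ref{lem:overhang} to the centered first terms, conditionally on the state before the block. Each second term has second moment $q_j^b\,\E X_j^2\le2h^2/M$. Hence
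\[
\|\E[Y_\nu\mid\mathcal E_\nu]\|_2\le4nbM^{1/3}+\sqrt2\,h=O(nhM^{3/8}).
\]
Let $\chi_\nu=\E[e^{\im\omega Y_\nu}\mid\mathcal E_\nu]$ and $\varphi_\nu=\E\chi_\nu$. Using $|e^{\im x}-1-\im x|\le x^2/2$ and $\E Y_\nu^4=O(h^4M^2)$, we get
\[
\E|\chi_\nu-\varphi_\nu|^2\le\E|\chi_\nu-1|^2=O(\omega^2n^2h^2M^{3/4}+\omega^4h^4M^2).
\]

Given the reader's states at all block boundaries, the $Y_\nu$ are independent, and the law of $Y_\nu$ depends only on $\mathcal E_\nu$. So the conditional mean of $e^{\im\omega(Y-\E Y)}$ is $\prod_\nu\chi_\nu$, and $\Phi(\omega)\le\|\prod_\nu\chi_\nu-\prod_\nu\varphi_\nu\|_2$. Now
\[
\prod_\nu\chi_\nu-\prod_\nu\varphi_\nu=\sum_\nu\Big(\prod_{\nu'<\nu}\chi_{\nu'}\Big)(\chi_\nu-\varphi_\nu)\Big(\prod_{\nu'>\nu}\varphi_{\nu'}\Big).
\]
These terms are orthogonal, because $\chi_\nu$ has mean $\varphi_\nu$ given all boundary states up to the start of block $\nu$. Hence $\Phi(\omega)^2\le\sum_\nu\E|\chi_\nu-\varphi_\nu|^2$. The values of $h$ double from one epoch to the next. With $z=|\omega|h_kM$, we obtain $\Phi(\omega)^2=O(n^2z^2M^{-1/4}+z^4M^{-1})$. Since $M=W^{16}$,
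\begin{equation}\label{eq:low}
\Phi(\omega)=O\big(n(1+|\omega|h_kM)^2W^{-2}\big).
\end{equation}

\paragraph{Away from resonances.}
Let $\theta$ be the distance from $\omega$ to the set $\mathcal F=\bigcup_{d=1}^n(2\pi/d)\mathbb Z$. We claim that
\begin{equation}\label{eq:high}
\Phi(\omega)\le2\Psi(\theta),\qquad\Psi(\theta):=\exp\Big(-\frac c{n^5}\sum_{j=0}^k\min(1,h_j\theta)^2\Big).
\end{equation}
We may assume $\theta>0$. Let $K_j(s,s')=\E[e^{\im\omega X_j}\mathbf 1\{\sigma_j=s'\}\mid\sigma_{j-1}=s]$, and let $\|K_j\|$ be its largest absolute row sum. Then
\[
\Phi(\omega)\le2\sum_s\big|\E[e^{\im\omega Y}\mathbf 1\{\sigma_k=s\}]\big|\le2\prod_j\|K_j\| .
\]
Fix $j$ and $s$, and put $\zeta(s')=\arg K_j(s,s')$. The absolute sum of row $s$ equals $\E[\cos(\omega X_j-\zeta(\sigma_j))\mid\sigma_{j-1}=s]$. Let
\[
a=\max\Big(1,\Big\lfloor\min\Big(\frac{h_j}n,\frac\pi{n^2\theta}\Big)\Big\rfloor\Big),\qquad\text{so that}\quad na\le h_j\quad\text{and}\quad a\theta\ge\frac{\min(1,h_j\theta)}{2n^2}.
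\]

For $1\le d\le n$, the distance from $da\omega$ to $2\pi\mathbb Z$ is at least $a\theta$. If $a=1$, this follows from the definition of $\theta$. If $a>1$, write $\omega=\omega_0\pm\theta$ with $\omega_0\in\mathcal F$. The distance from $da\omega_0$ to $2\pi\mathbb Z$ is either $0$ or at least $2\pi/n$, while $a\theta\le da\theta\le\pi/n$. The assertion follows in both cases.

Call an integer $x$ \emph{far} if the angle $\omega x$ is at least $a\theta/2$ away from all $n$ angles $\zeta(s')$. For each $x$, the $n+1$ angles $\omega(x+da)$, $0\le d\le n$, are pairwise at least $a\theta$ apart. So one of the integers $x+da$ is far. Therefore
\[
1\le\sum_{d=0}^n\Prob[X_j+da\text{ is far}]\le(n+1)q_j^{-na}\,\Prob[X_j\text{ is far}].
\]
Since $q_j^{na}\ge(1-2/h_j)^{h_j}\ge1/16$, the variable $X_j$ is far with probability at least $c/n$. Thus $\|K_j\|\le1-c(a\theta)^2/n$, which proves~\eqref{eq:high}.

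\paragraph{Integration.}
We first show that
\begin{equation}\label{eq:int}
\mathcal I:=\int_0^\pi(1+\theta h_kM)\sqrt{\Psi(\theta)}\,d\theta=O\Big(\frac{n^5}{h_kM}\Big).
\end{equation}
For $\theta\le2/h_k$, use the $J=M^2$ phases with $h_j=h_k/2$, which exist because $k\ge J$. They give $\sqrt{\Psi(\theta)}\le\exp(-c(\theta h_kM)^2/n^5)$. So this range contributes $O(n^5/(h_kM))$.

Next let $2^\nu\le\theta h_k\le2^{\nu+1}$, with $\nu\ge1$ and $\theta\le\pi$. At least $\min(\nu,\lfloor k/J\rfloor)$ complete epochs have $h_j\theta\ge1$. Since $\nu\le\lfloor k/J\rfloor+\log_2(4\pi n)$, this number is at least $\nu/(3n)$. Hence $\sqrt{\Psi(\theta)}\le\exp(-cM^2\nu/n^6)\le e^{-M\nu}$ when $C_0$ is large. These ranges contribute at most $\sum_{\nu\ge1}4^{\nu+1}Me^{-M\nu}/h_k=O(1/(h_kM))$. This proves~\eqref{eq:int}.

We return to~\eqref{eq:inv}. For $|\omega|\le\pi/n$ we have $\theta=|\omega|$. Bounding $\Phi$ by the geometric mean of~\eqref{eq:low} and~\eqref{eq:high}, this range contributes $O(\sqrt n\,\mathcal I/W)$. For $\pi/n<|\omega|\le\pi$, the minimum in~\eqref{eq:inv} is at most $2n/W$. The map $\omega\mapsto\theta$ has $O(n^2)$ linear pieces, each of slope $\pm1$, so by~\eqref{eq:high} this range contributes $O(n^3\mathcal I/W)$. The total is $O(n^8/(Wh_kM))=O(\delta^2/(h_kM))$.
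\end{proof}

\subsection{Sub-Optimality Upper Bound for Discounted Rewards}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
Every Lagrangian bound is at least $\mV$. For the other inequality, let $\nu(\kappa)\ge0$ be optimal multipliers for~\eqref{eq:budget}. By LP duality,
\[
V_\Gamma=B\sum_\kappa\nu(\kappa)w(\kappa)+\sum_i\sup_\pi\E^\pi\sum_t\gamma^t\big(R_i(s_t,a_t)-\nu(\kappa_t)C_i(s_t,a_t)\big),
\]
where $\pi$ may observe the clock. Restricting to policies that ignore the clock can only decrease the right side. It turns it into $\mathcal L(\lambda)$ with $\lambda_t=\gamma^t\E\nu(\kappa_t)$, and this price path lies in the given span.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:load}]
For the exact counter, the claim is constraint~\eqref{eq:budget}. So assume $H\ge UL$.

The expected total cost is the average over $u$ of the expected total cost when every arm uses the value $u$. Fix $u$ and write $t=L(u+r)+p$ with $0\le p<L$. If $r<-T_1$, the plans coincide with the virtual policies. Their clock state occurs only at time $t$, so~\eqref{eq:budget} bounds the cost by $B$. At most $T_1+t_{2J}=\delta U$ values of $u$ have $-T_1\le r<t_{2J}$, and they add at most $\delta N$ to the average. It remains to treat $r\ge t_{2J}$.

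All probabilities below are conditional on $u$. Let $k_\varrho$ and $s_{i,\varrho}$ be the phase and the state of virtual arm $i$ at the start of round $u+\varrho$. The law of $k_\varrho$ does not depend on $i$. Let $f_{i,k}(s)\in[0,1]$ be the expected cost at position $p$ of a round in phase $k$ that starts in state $s$. Given $D=j$, the plan after steering is within total variation distance $\delta$ of the virtual policy delayed by $j$ rounds. Since $r\ge W$, it suffices to prove
\begin{equation}\label{eq:goal}
\frac1W\sum_{j=0}^{W-1}\sum_{i,k,s}\Prob[k_{r-j}=k,\ s_{i,r-j}=s]\,f_{i,k}(s)\le B+O(\delta N).
\end{equation}

\paragraph{The phase is concentrated.}
Define $k^*\ge2J$ by $t_{k^*}\le r<t_{k^*+1}$. Put $h=h_{k^*}$ and $\mathcal K=\{k:|k-k^*|\le M/\delta\}$. We have $Jh/2\le t_{k^*}\le r\le H/(L\delta)$ and $M/\delta<J$. So every $k\in\mathcal K$ satisfies
\begin{equation}\label{eq:hk}
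k\ge J,\qquad\frac h2\le h_k\le2h\le\frac{4H}{L\delta J}.
\end{equation}
In particular $h_k<H$, so these phases precede the absorbing one.

Let $\tau_k$ be the first $\varrho$ with $k_\varrho=k$. It has mean $t_k$, and for $k\le k^*+M/\delta+1$ its variance is at most $\sum_{j<k}h_j^2=O(M^2h^2)$. For $0\le j<W$, both $(r-j)-t_{k^*-M/\delta}$ and $t_{k^*+M/\delta+1}-(r-j)$ are at least $Mh/(4\delta)$. Chebyshev's inequality gives
\begin{equation}\label{eq:conc}
\Prob[k_{r-j}\notin\mathcal K]=O(\delta^2).
\end{equation}
Thus the phases outside $\mathcal K$ contribute $O(\delta^2N)$ to~\eqref{eq:goal}.

\paragraph{The arm is a reader.}
Fix $k\in\mathcal K$ and an arm $i$. Write $\beta=\gamma^L=e^{-\alpha}$, so that $\alpha\le2L/H$. By~\eqref{eq:hk}, $\alpha h_k\le8/(\delta J)$. Put $q_j=\beta(1-1/h_j)$ for $0\le j\le k$. Then $1/h_j\le1-q_j\le1/h_j+\alpha\le2/h_j$, as Lemma~\ref{lem:local} requires.

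Let $Q_j$ be the transition matrix of the virtual arm over one round in phase $j$. Define a reader of $X_0,\dots,X_k$ by giving $\sigma_{-1}$ the law of $s_{i,-1}$ and drawing $\sigma_j$ from row $\sigma_{j-1}$ of $Q_{j-1}Q_j^{X_j}$.

Consider the event that each phase $0\le j<k$ lasts $x_j+1$ rounds and that phase $k$ lasts more than $x_k$ rounds. On this event, $k_\varrho=k$ for $\varrho=k+\sum_jx_j$, and $s_{i,\varrho}$ has the law of $\sigma_k$ given $X_j=x_j$ for all $j$. The probability of the event, multiplied by $\beta^\varrho$, is proportional to $\prod_jq_j^{x_j}$. Therefore
\begin{equation}\label{eq:tilt}
\beta^\varrho\,\Prob[k_\varrho=k,\ s_{i,\varrho}=s]=Z_k\,\Prob[Y=\varrho-k,\ \sigma_k=s],
\qquad Z_k=\sum_\varrho\beta^\varrho\Prob[k_\varrho=k]=\frac{\E\beta^{\tau_k}}{1-q_k}.
\end{equation}
Let $\bar f_{i,k}=\E f_{i,k}(\sigma_k)$. By~\eqref{eq:tilt}, constraint~\eqref{eq:budget} for the clock state $(u,k,p)$, divided by $\gamma^{Lu+p}Z_k/U$, reads
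\begin{equation}\label{eq:lpk}
\sum_i\bar f_{i,k}\le B .
\end{equation}

The length of phase $j$ has mean $h_j$ and second moment at most $2h_j^2$. Hence
\[
\E\beta^{\tau_k}\le\prod_{j<k}(1-\alpha h_j+\alpha^2h_j^2)\le\beta^{t_k}\exp(2\alpha^2Jh_k^2)=O(\beta^{t_k}).
\]
Also $\alpha(r-t_k)\le\alpha(M/\delta+1)h\le8/(\delta^2M)\le1$. It follows that $\beta^{-r}Z_k=O(h_k)$.

\paragraph{Conclusion.}
By~\eqref{eq:tilt}, the contribution of arm $i$ and phase $k\in\mathcal K$ to~\eqref{eq:goal} equals
\[
\frac1W\sum_{j=0}^{W-1}\Prob[k_{r-j}=k]\,\bar f_{i,k}
+\beta^{-r}Z_k\sum_sf_{i,k}(s)\,\frac1W\sum_{j=0}^{W-1}\beta^j\eta(r-k-j,s).
\]
By~\eqref{eq:lpk}, the first terms sum over $i$ and $k$ to at most $B$. By Lemma~\ref{lem:local}, each second term is $O(\delta^2/M)$. There are $N(2M/\delta+1)$ of them, so they sum to $O(\delta N)$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
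There is nothing to prove for the exact counter. Otherwise fix $u$ and $D$. The plan and the virtual policy agree before steering. The virtual policy earns at most $T_1L$ in the last $T_1$ rounds of its countdown. Postponing its later rewards by $DL$ steps loses at most $(1-\gamma^{DL})H\le WL$. The error in the steered law loses at most $\delta H$. Finally, $(T_1+W)L\le\delta UL\le\delta H$.
\end{proof}

\subsection{Sub-Optimality Upper Bound for Finite Horizon}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\gamma=1-1/T$, and keep the clock and the constraints~\eqref{eq:flow} and~\eqref{eq:budget}. The \emph{nominal time} of a clock state is $\hat t(u,k,p)=L(u+t_k)+p$, where $t_k=k$ for $k<0$. For the exact counter it is $\hat t(\kappa)=\kappa$. Let $\vartheta(\kappa)$ be a rational number within $\delta$ of $\gamma^{-\hat t(\kappa)}\mathbf 1\{\hat t(\kappa)<T\}\in[0,4]$. Multiply the terms of~\eqref{eq:obj} that belong to $\kappa$ by $\vartheta(\kappa)$. We claim that
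\begin{equation}\label{eq:weights}
\sum_t\E\big|\gamma^t\vartheta(\kappa_t)-\mathbf 1\{t<T\}\big|=O(\delta T).
\end{equation}

For the exact counter only the rounding of $\vartheta$ contributes. Otherwise $\delta T\ge1$, and the expression inside the expectation is always $O(\gamma^t)$. So the times with $t>T/\delta$ or $|t-T|\le\delta T$ contribute $O(\delta T)$.

For any other $t$, use the notation of the proof of Lemma~\ref{lem:load}. By the choice of $U$ and by~\eqref{eq:conc}, with probability $1-O(\delta)$ either $r<0$, or $r\ge t_{2J}$ and $k_r\in\mathcal K$. In the first case $\hat t(\kappa_t)=t$. In the second, \eqref{eq:hk} gives $|\hat t(\kappa_t)-t|\le2hL(M/\delta+1)\le\delta T$. In both cases $\mathbf 1\{\hat t(\kappa_t)<T\}=\mathbf 1\{t<T\}$ and $\gamma^{t-\hat t(\kappa_t)}=1+O(\delta)$. So the term for $t$ is $O(\delta\gamma^t)$, and~\eqref{eq:weights} follows.

By~\eqref{eq:weights}, under any policy for an arm and its clock, the reweighted objective is within $O(\delta T)$ of the expected $T$-step reward. Take an optimal $T$-step policy, continue it with zero-cost actions, and run the clocks independently of it. Its occupation measures are feasible for the clocked LP. Hence the LP value is at least the optimal reward minus $O(\delta NT)$.

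Conversely, the virtual policies of an optimal $y$ earn, over $T$ steps, at least the LP value minus $O(\delta NT)$. The proof of Lemma~\ref{lem:reward} still applies, since a delay pushes at most $WL$ steps past the horizon. Lemma~\ref{lem:load} holds for every feasible $y$, and $T\le T_0$. As in the proof of Theorem~\ref{thm:main}, enrollment loses at most $\epsilon NT/2$ and overloads lose at most $\epsilon NT/8$. The clocked policy therefore earns at least the LP value minus $(5\epsilon/8+O(\delta))NT$. Both assertions follow when $C_0$ is large.
\end{proof}

\end{document}
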